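# Superpolynomial Convergence of the Boosted DC Algorithm in Flat Valleys via Random Boosting Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Difference-of-Convex Algorithm (DCA) can slow to a polynomial rate near a flat minimizer. The Boosted-DCA counters this by extrapolating along the last DCA step. We prove that such extrapolation alone can beat every polynomial rate. We minimize $F=g-h$ on $\mathbb R^n$, where $F$ has bounded sublevel sets, $g$ is closed and convex and may include constraints, and $h$ is smooth and strongly convex. We construct a random sequence of boosting lengths that depends neither on the objective nor on the dimension. Suppose that, near the cluster points, the sublevel sets have bounded inward curvature and a Łojasiewicz inequality with exponent one holds. Then, almost surely, the best value after $k$ iterations eventually exceeds the limit value by at most $\exp(-k^{c})$. Here $c=16^{-(q+4)}$, and $q\le n$ bounds the number of flat directions. No growth order is assumed in those directions, and every convex $F$ qualifies. In particular, gradient descent attains such a rate, through its step sizes alone, on every smooth convex function with a nonempty bounded set of minimizers. A backtracking variant also covers nonconvex polynomial minima whose degenerate part has a positive definite leading form, under linear independence and strict complementarity of the active constraints. The results are asymptotic and their constants are very large.

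*MSC classification:* 90C26, 90C25, 65K05, 91G10.

## 1. Introduction

DCA [16] minimizes $g-h$ by linearizing $h$ at the current point $x_k$ and solving the resulting convex program, whose solution we call $y_k$. The Boosted-DCA then moves further along $d_k=y_k-x_k$. It was proposed for smooth unconstrained problems in [4]. Niu, Wang, Le Thi and Pham Dinh [15] extended it to convex constraints and applied it to the Mean-Variance-Skewness-Kurtosis (MVSK) portfolio model. Their motivation was that a convex overestimate fits a flat objective poorly, so DCA takes very short steps there. They observed large gains from boosting and left its convergence rates for future work.

The standard rates do not explain these gains. Under a Łojasiewicz inequality with exponent $\theta\in(1/2,1)$, the objective error is $O(k^{-1/(2\theta-1)})$ both with and without boosting [4, 12]. The worst-case analysis of DCA in [11] is also polynomial. The recent acceleration in [3] uses matrix corrections, and hence leaves the direction $d_k$.

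With a quadratic $g$, DCA is gradient descent and boosting is a choice of step size. Two lines of work are therefore relevant.

- Carefully ordered long steps give the dimension-free rate $O(k^{-1.27})$ on smooth convex functions [1]. Random step sizes accelerate gradient descent on separable strongly convex functions [2].
- The closest result is due to Davis, Drusvyatskiy and Jiang [7], who build on the ravine method [9]. They alternate short steps with Polyak steps and reach accuracy $\varepsilon$ locally in $O(\log^2(1/\varepsilon))$ iterations. They assume fourth-order growth and constant Hessian rank along the solution set.

Fourth-order growth leaves only one slow scale. A general convex function can have valleys within valleys, of different or even infinite orders of flatness. To our knowledge, it was not known whether step sizes alone can overcome this.

The contributions of this paper are as follows.

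(i) We give boosting lengths, drawn in advance, for which the best iterate of the Boosted-DCA converges almost surely at the rate $\exp(-k^c)$ in every *uniform regular valley* (Definition 1 and Theorem 1). The iteration uses no function values and no earlier directions. The exponent $c$ depends only on the number of flat directions.

(ii) We give a monotone backtracking variant with the same rate in regular valleys whose curvature may blow up at the solution (Theorem 2).

(iii) We verify the valley condition for all convex objectives and for several classes of degenerate nonconvex polynomial minima (Proposition 3). These include the isolated unconstrained minima with fourth-order growth.

The scope of these results should be kept in mind. On the class treated in [7], the exponent of [7] is much better than ours. For convex problems in fixed dimension, cutting-plane methods converge linearly [14]; our question is what is possible without ever leaving the DC direction. Unlike in [15], the boosted points may be infeasible, although every $y_k$ is feasible. Finally, we do not treat arbitrary nonconvex minima.

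Section 2 fixes the setting. Section 3 presents the algorithms and the main theorems, and Section 4 develops their analysis. Section 5 gives applications and Section 6 concludes. Proofs are in the appendices.

## 2. Preliminaries on DC program and DCA

### 2.1. DC program

We write $|\cdot|$ for the Euclidean norm and $B(z,r)$ for a closed Euclidean ball. Consider
$$\min\{F(x):=g(x)-h(x): x\in\mathbb R^n\},\tag{P}$$
with $F=+\infty$ outside $\operatorname{dom}g$. A convex constraint is included by adding its indicator function $\chi$ to $g$. The following holds throughout.

**Assumption A.** The function $g$ is closed, proper and convex, and $F$ has bounded sublevel sets. For some $\sigma\in(0,1]$, the function $h$ is $C^2$ on an open convex set $W$ containing all points within distance $\sigma$ of $\operatorname{dom}g$. On $W$, its Hessian is locally Lipschitz and satisfies $\mu I\preceq\nabla^2h\preceq\Lambda I$ with $\mu>0$.

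Put $\gamma=\sqrt{\mu/\Lambda}$. The Fréchet subdifferential of $F$ is $\partial F=\partial g-\nabla h$. A point $y$ is *critical* if $0\in\partial F(y)$.

### 2.2. DCA and boosting

For $x\in W$, let $\mathcal T(x)$ be a minimizer of $g-\langle\nabla h(x),\cdot\rangle$, selected by a fixed rule. It exists because, up to a constant, this function is $F$ plus the Bregman distance of $h$ from $x$. For the same reason, $y=\mathcal T(x)$ satisfies
$$F(y)+\tfrac\mu2|y-x|^2\le F(z)+\tfrac\Lambda2|z-x|^2\qquad\text{for all }z\in\operatorname{dom}g.\tag{1}$$

Given lengths $s_k\in[0,\sigma]$, the Boosted-DCA iteration is
$$y_k=\mathcal T(x_k),\qquad d_k=y_k-x_k,\qquad x_{k+1}=y_k+s_k\frac{d_k}{|d_k|},\tag{2}$$
with $0/|0|=0$. The choice $s_k=0$ is a plain DCA step. The optimality condition of the subproblem gives
$$v_k:=\nabla h(x_k)-\nabla h(y_k)\in\partial F(y_k),\qquad |v_k|\le\Lambda|d_k|.\tag{3}$$

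Boosts bounded by a multiple of $|d_k|$ cannot give the rates we seek. Take $F(x)=x^4$ on $[-1,1]$, with $g=\frac\eta2x^2+\chi_{[-1,1]}$ and $\eta>12$. If $s_k\le\bar\alpha|d_k|$ and $x_0>0$ is small, then $x_{k+1}^{-2}\le x_k^{-2}+24(1+\bar\alpha)/\eta$. Hence $F(x_k)$ is at least a constant times $k^{-2}$.

### 2.3. Regular valleys

**Definition 1.** Let $U\subset\mathbb R^n$ be open, $F^*\in\mathbb R$, $q\in\{0,\dots,n\}$, and let $\varrho:U\to[0,1]$ be 1-Lipschitz. We say that $F$ has a *regular valley* on $U$, with level $F^*$, radius $\varrho$ and at most $q$ flat directions, if there are $\kappa\ge1$ and a $C^2$ map $\Theta:U\to\mathbb R^{n-q}$ with surjective derivative such that the following holds. For all $y\in U$ and $v\in\partial F(y)$,
$$F(y)-F^*\le\kappa\,\varrho(y)|v|.\tag{V1}$$
Moreover, for all $z\in U$ with $F(z)\le F(y)$ and $|z-y|\le\varrho(y)/\kappa$,
$$\varrho(y)\langle v,z-y\rangle\le\kappa|v||z-y|^2,\tag{V2}$$
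$$|\Theta(z)-\Theta(y)|^2\le\kappa|v||z-y|.\tag{V3}$$
The valley is *uniform* if $\varrho\equiv1$.

In the uniform case, (V1) is the Łojasiewicz inequality with exponent one, and (V2) bounds the inward curvature of the sublevel sets. Condition (V3) says that $n-q$ directions are not flat. It is empty when $q=n$. No growth order is required in the flat directions.

## 3. DC acceleration technique

### 3.1. Nested sweeps of boosting lengths

Fix a power of two $L\ge2$ and put $t_j=L^{16^j}$. We define random finite sequences $\mathsf S_j(s)$, called *sweeps* of depth $j$ and size $s$.

- The sweep $\mathsf S_0(s)$ has the single entry $0$.
- Let $j\ge1$ and $t=t_{j-1}$. To form a *stage* of depth $j$ and size $s$, concatenate $t^{11}$ independent copies of $\mathsf S_{j-1}(s)$, called its *pieces*. For each entry, toss an independent coin with success probability $t^{-2}$. On success, overwrite the entry by $s$. These are the stage's *own coins*.
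- The sweep $\mathsf S_j(s)$ consists of $L$ independent stages of depth $j$ and sizes $s,s/2,\dots,s/2^{L-1}$.

Geometrically decreasing step lengths go back to Shor and Goffin [10]. Here they are nested and interrupted at random times.

All entries of $\mathsf S_j(s)$ lie in $[0,s]$. Their number is $T_j$, where $T_0=1$ and $T_j=Lt_{j-1}^{11}T_{j-1}$. Set $K_0=L$ and $K_j=t_{j-1}^7$ for $j\ge1$. Induction gives
$$T_j\le t_{j-1}^{13}\ \ (j\ge1),\qquad \max\{T_j,K_j\}\le t_j,\qquad LT_j\le K_j^2.\tag{4}$$

### 3.2. Boosted-DCA with random lengths

Let $\tau_e=2^{16^e}$. The algorithm runs through *epochs* $e=2,3,\dots$. Epoch $e$ has *parts* $j=1,\dots,e-1$, and part $j$ uses the parameters
$$L=\tau_{e-j-1},\qquad r_e=1/\tau_e,\qquad N_e=\tau_e\tau_{e-1}.\tag{5}$$
Thus $t_j=\tau_{e-1}$ and $r_e=t_j^{-16}$ in that part. Entries larger than $\sigma$ are replaced by $\sigma$, which affects only finitely many epochs.

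> **Algorithm 1.**
> 1. For each part of each epoch, in order, append $N_e$ independent copies of $\mathsf S_j(r_e/K_j)$ to the sequence $(s_k)$.
> 2. Run (2) from $x_0\in W$ with these lengths.

By (4), the squared entries of one sweep sum to at most $r_e^2$. Therefore
$$\sum_k s_k^2\le\sum_e e\,\tau_{e-1}/\tau_e<\infty.$$

The second algorithm resembles Armijo backtracking, with each trial step replaced by a sweep.

> **Algorithm 2.** Start with an incumbent $b\in\operatorname{dom}g$. In each part of each epoch, repeat the following round $N_e$ times.
> 1. For $i=0,\dots,2L$, run (2) from $b$ with an independent copy of $\mathsf S_j(2^{-i}r_e/K_j)$.
> 2. Replace $b$ by a point of least objective value among all $y_k$ generated in this round.

Call the points $y_k$ of Algorithm 1, and the incumbents of Algorithm 2, the *outputs*. Both algorithms keep the basic guarantee of DCA, as shown in Appendix A.

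**Proposition 1.** *For every realization of the lengths, the outputs of either algorithm are bounded and their objective values converge to a limit $F^*$. Every cluster point of the outputs is critical and has value $F^*$.*

We now state the main results, which are proved in Appendix F. Put
$$c_q=16^{-(q+4)}.$$

**Theorem 1.** *Fix a problem satisfying Assumption A and a starting point. With probability one, the following holds for Algorithm 1. Suppose that $F$ has a uniform regular valley, with level $F^*$ and at most $q$ flat directions, on a neighborhood of the set of cluster points. Then for every sufficiently large $k$ there is an index $i$ with $k^{c_q}\le i\le k$ and*
$$\boxed{F(y_i)-F^*\le\exp(-k^{c_q}).}$$

**Theorem 2.** *Fix a problem satisfying Assumption A and a starting point. With probability one, the following holds for Algorithm 2. Suppose that $F$ has a regular valley of any radius, with level $F^*$ and at most $q$ flat directions, on a neighborhood of the set of cluster points. Then for every sufficiently large $k$, the incumbent held after $k$ convex subproblems satisfies*
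$$0\le F(b)-F^*\le\exp(-k^{c_q}).$$

In both cases, the number of subproblems needed for accuracy $\varepsilon$ is bounded by a power of $\log(1/\varepsilon)$ as $\varepsilon\to0$. The index from which the bounds hold depends on the problem, including its dimension, and on the realization.

## 4. Analysis of a sweep

In a narrow valley, most directions $d_k$ point across the valley. A sweep of lower depth settles on its floor and exposes a direction that points along it. Random overwriting catches some of these moments without having to recognize them. Each additional depth handles one more flat direction.

Fix an inner product $(\cdot,\cdot)$ whose norm satisfies $\gamma|\cdot|\le\|\cdot\|\le|\cdot|$. Until Lemma 4, distances, diameters and orthogonal projections refer to this norm. The diameter of an interval of indices is that of its points $x_k,y_k,x_{k+1}$. Define
$$u_k=d_k/\|d_k\|,\qquad M_k(z)=(u_k,z-y_k),$$
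with $u_k=0$ if $d_k=0$. The *margin* $M_k(z)$ is large when a boost at time $k$ moves toward $z$.

**Lemma 1.** *If $s_k\le s$ and $M_k(z)\ge-s$, then $\|y_k-z\|^2\le\|x_k-z\|^2+s^2$ and*
$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2+4s^2-2\gamma s_k\max\{M_k(z),0\}.\tag{6}$$

The next lemma says that a confined trajectory is nearly at rest most of the time. It adapts the mean-width argument for steepest descent curves [13, 6] to nonmonotone iterates. Lemmas 1 and 2 are proved in Appendix B.

**Lemma 2.** *There is a constant $C_n$ with the following property. Consider an interval of diameter at most $\ell$, divided into $m$ pieces of $T$ indices each. Suppose that, within it, $s_k\le s$, and $M_k(y_l)\ge-s$ whenever $F(y_l)\le F(y_k)$. If $D\ge C_n\sqrt T\,s>0$, then at most $m/4+C_n\ell/D$ pieces have diameter at least $D$.*

We now describe what is needed from the coins. Run (2) with the lengths of a sweep, and consider one of its stages, possibly nested. Let it have depth $j$, size $s$ and first point $x$, and put $t=t_{j-1}$. By a fixed rule, choose an $s$-net $Z$ of the ball of radius $t^7s$ about $x$, with at most $(3t^7)^n$ points. The stage is *fair* if:

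- **(F1)** at most $t^{11}/4$ of its own coins succeed;
- **(F2)** for each $p\in Z$, if at least $t^{11}/4$ of its indices satisfy $M_k(p)\ge t^6s/30$, then its own coin succeeds at $t^9/8$ or more of those indices.

The run is *fair* if all its stages, at all depths, are fair.

**Lemma 3.** *Suppose that the starting point and the norm are chosen independently of the coins of a sweep of depth $j$. If $L$ is large enough in terms of $n$, the run is fair with probability at least $1-2jT_j2^{-L}$.*

The proof is in Appendix C. The central step is the following proposition, proved in Appendix D.

**Proposition 2.** *Let $L$ be large enough in terms of $n$ and $\gamma$. Let $S$ be a subspace, $P_S$ the orthogonal projection onto it, and $K_js\le1/2$. No fair run with lengths $\mathsf S_j(s)$ has all of the following properties.*

*(a) $\|d_k\|\ge2^{-L}$ for all $k$.*

*(b) If $F(y_l)\le F(y_k)$, then $M_k(y_l)\ge-\|y_l-y_k\|/t_j$.*

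*(c) If $F(y_l)\le F(y_k)$, then*
$$\|P_S(y_l-y_k)\|^2\le L\|d_k\|\,\|y_l-y_k\|+\|y_l-y_k\|^2/t_j.$$

*(d) All $u_k$ are within $1/t_j$ of one subspace $V\supset S$ with $\dim V<\dim S+j$.*

*(e) The diameter of the run is less than $K_js$.*

It follows that one sweep either nearly reaches the level $F^*$ or improves on every point of a small ball. From now on, a run starting at $x$ is called fair if it is fair for the norm $\|p\|^2=p^\top\nabla^2h(x)p/\Lambda$. Put $\beta_0=\gamma^2/9$ and $C_*=\kappa\Lambda/\gamma$.

**Lemma 4.** *Let $F$ have a regular valley on $U$ with at most $q$ flat directions. Let $j=q+1$, let $Q\subset U$ be compact, and let $L$ be sufficiently large. Take $z\in Q\cap\operatorname{dom}g$ and $0<r\le\varrho(z)t_j^{-3}$. Start (2) in $B(z,\beta_0r)$, perform at most $T_j$ iterations with lengths at most $r/K_j$, and continue with a fair run of $\mathsf S_j(r/K_j)$. Then some index of this trajectory satisfies*
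$$F(y_k)<F(z)\qquad\text{or}\qquad F(y_k)-F^*\le C_*2^{-L}.$$

The proof is in Appendix E.

## 5. Boosted-DCA for convex programs and the MVSK model

### 5.1. Examples of regular valleys

Let $f$ be a polynomial, $\Omega$ a polytope, and $x^*$ a local minimizer of $f$ on $\Omega$. Restrict $f$ to the smallest face containing $x^*$, and let $q$ be the nullity of the Hessian of this restriction at $x^*$. By the splitting lemma (the Morse lemma with parameters), there are analytic coordinates $(a,\xi)$ on the face, centered at $x^*$, in which
$$f=f(x^*)+|a|^2+\varphi(\xi),\qquad\xi\in\mathbb R^q.$$
Here $\varphi$ has no terms of degree at most two. We call it the *degenerate part* of $f$.

**Proposition 3.**

*(i) A convex $F$ has a uniform regular valley on every bounded open set, with level $\min F$ and at most $n$ flat directions.*

*(ii) Let $F=f+\chi_\Omega$, and let $x^*$ be a critical point near which $F$ is quasiconvex in some $C^2$ coordinates. Then $F$ has a uniform regular valley near $x^*$, with level $F(x^*)$ and at most $n$ flat directions.*

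*(iii) Let $F=f+\chi_\Omega$, and let $x^*$ be a local minimizer with linearly independent active constraints and strict complementarity. Then $F$ has a regular valley near $x^*$, with level $F(x^*)$ and at most $q$ flat directions, in each of the following cases.*

- *The degenerate part is convex near $0$, which always holds if $q\le1$. The valley is then uniform.*
- *The lowest-order homogeneous part of $\varphi$ is positive definite. The radius is then $\varrho(y)=|y-x^*|$.*

The proof is in Appendix G. Fourth-order growth at $x^*$ forces the cubic part of $\varphi$ to vanish and its quartic part to be positive definite. It is therefore an instance of the last case.

**Corollary 1.** *If $F$ is convex and Assumption A holds, then Algorithm 1 satisfies, almost surely and for all large $k$,*
$$\min_{i\le k}F(y_i)-\min F\le\exp(-k^{c_n}).$$

**Corollary 2 (gradient descent).** *Let $f:\mathbb R^n\to\mathbb R$ be convex, with $\eta$-Lipschitz gradient and a nonempty bounded set of minimizers. Take the lengths of Algorithm 1 with $\sigma=1$, and iterate*
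$$y_k=x_k-\frac1\eta\nabla f(x_k),\qquad x_{k+1}=y_k-s_k\frac{\nabla f(x_k)}{|\nabla f(x_k)|}.$$
*Then almost surely $\min_{i\le k}f(y_i)-\min f\le\exp(-k^{c_n})$ for all large $k$.*

Both corollaries are proved in Appendix G. The second is consistent with the classical $\Omega(k^{-2})$ lower bound [14], which requires the dimension to grow with $k$.

### 5.2. The MVSK model

The MVSK model minimizes $-w_1m_1+w_2m_2-w_3m_3+w_4m_4$ over the simplex. Here $w\ge0$ is the preference vector, $m_1$ is the mean return, and $m_2,m_3,m_4$ are the central moments.

In both the projective and the sums-of-squares DC decomposition of [15], the subtracted polynomial has a positive semidefinite Hessian on the simplex. After $\frac\rho2|x|^2$ with $\rho>0$ is added to both components, Assumption A holds for small $\sigma$. We obtain the following for either decomposition.

- If $3w_3^2\le8w_2w_4$, the objective is convex [17], so Corollary 1 applies for all return data and all feasible starting points. This includes the preferences $(1,10,1,10)$ and $(10,10,10,10)$ tested in [15].
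- For arbitrary preferences, Theorem 1 applies when the iterates converge to a strictly complementary local minimizer with $q\le1$. The exponent is then independent of the number of assets and of the order of flatness.
- Theorem 2 applies when the incumbents converge to a strictly complementary local minimizer whose degenerate part has a positive definite leading form, for any $q$.

## 6. Conclusion and perspectives

In regular valleys, extrapolation along the DC direction reduces the number of convex subproblems to a power of $\log(1/\varepsilon)$. In uniform valleys, and hence for all convex objectives satisfying Assumption A, the lengths can be drawn in advance. The parameters were chosen to keep the proof short, and we do not propose them for computation.

Three questions remain. (1) What is the best exponent in terms of $q$, and can it be attained with moderate constants? (2) Is randomness necessary? (3) Can (V2) be removed for polynomial programs? It can fail when several thin valleys run side by side toward the same minimizer, and our argument does not cover that situation.

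## Appendix A. Proof of Proposition 1

For Algorithm 1, apply (1) with $x=x_{k+1}$ and $z=y_k$:
$$F(y_{k+1})+\tfrac\mu2|d_{k+1}|^2\le F(y_k)+\tfrac\Lambda2s_k^2.\tag{7}$$
The function $F$ is closed with bounded sublevel sets, and $\sum s_k^2<\infty$. Hence $(y_k)$ is bounded, $F(y_k)$ converges, and $d_k\to0$.

Let $y_k\to\bar y$ along a subsequence. Since $\nabla h(x_k)\in\partial g(y_k)$, closedness of $\partial g$ gives $\nabla h(\bar y)\in\partial g(\bar y)$. The subgradient inequality gives $\limsup g(y_k)\le g(\bar y)$. With lower semicontinuity, this yields $F(\bar y)=F^*$.

For Algorithm 2, each round generates $\mathcal T(b)$. By (1), the next incumbent $b^+$ satisfies
$$F(b^+)\le F(\mathcal T(b))\le F(b)-\tfrac\mu2|\mathcal T(b)-b|^2.$$
The same argument now applies to the pairs $(b,\mathcal T(b))$. ∎

## Appendix B. Proofs of Lemmas 1 and 2

**Lemma 1.** The case $d_k=0$ is trivial. Otherwise $x_{k+1}=y_k+\hat s_ku_k$ with $\gamma s_k\le\hat s_k\le s_k$. Writing $M=M_k(z)$, we have
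$$\|y_k-z\|^2=\|x_k-z\|^2-\|d_k\|^2-2\|d_k\|M\le\|x_k-z\|^2+s^2,$$
$$\|x_{k+1}-z\|^2=\|y_k-z\|^2+\hat s_k^2-2\hat s_kM\le\|y_k-z\|^2+3s^2-2\gamma s_k\max\{M,0\}.$$
Combining them gives (6). ∎

**Lemma 2.** Put $\beta=\frac12(2n+2)^{-1/2}$. Let $\pi_n>0$ be the normalized measure of the unit vectors within distance $\beta$ of a given unit vector. Set
$$\nu=2\sqrt T\,s,\qquad\lambda=\pi_n\beta D/8.$$
For $C_n$ large enough, $\nu\le\lambda/(4n+4)$.

Let piece $i$ lead from the $x$-iterate $a_i$ to $a_{i+1}$, for $0\le i<m$. For $i<k$, let $b$ be a $y$-iterate of least value in pieces $i,\dots,k-1$. Apply Lemma 1 with $z=b$, first from the start of piece $i$ and then from the time of $b$. This gives
$$\|a_j-b\|^2\le\|a_i-b\|^2+(j-i)\nu^2\quad(i\le j\le k),\qquad\|a_k-b\|^2\le(k-i)\nu^2.\tag{8}$$
Also, every point of piece $i$ lies within $\|a_i-b\|+\nu$ of $b$.

Fix a piece $i$ of diameter at least $D$. Then $\|a_i-b\|\ge D/2-\nu$, so (8) implies
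$$\|a_k-a_i\|+\lambda(k-i)\ge D/2\qquad\text{for all }k>i.\tag{9}$$

Call $k>i$ *fast* if $\|a_k-a_i\|\ge\lambda(k-i)/2$, and let $e_k$ be the unit vector along $a_k-a_i$. For fast $j<k$, (8) gives
$$2(a_j-a_i,b-a_i)\ge\|a_j-a_i\|^2-(j-i)\nu^2\ge0,\qquad\|a_k-b\|\le\frac{2\nu}\lambda\|a_k-a_i\|.$$
Thus $(e_j,e_k)\ge-1/(2n+2)$. By Carathéodory's theorem, every convex combination of these unit vectors has squared norm at least
$$\frac1{n+1}-\frac1{2n+2}=4\beta^2.$$
Normalizing the combination of least norm gives a unit vector whose inner product with each $e_k$ is at least $2\beta$. Hence there is a set of unit vectors $w$, of measure at least $\pi_n$, with $(w,e_k)\le-\beta$ for all fast $k$. This is trivially true if no index is fast.

For such $w$ and every $k>i$,
$$(w,a_k-a_i)-\lambda(k-i)\le-\beta\bigl(\|a_k-a_i\|+\lambda(k-i)\bigr)\le-\beta D/2.\tag{10}$$
The first inequality is immediate if $k$ is fast. Otherwise it follows from $\|a_k-a_i\|<\lambda(k-i)/2$ and $\beta\le1/3$. The second inequality is (9).

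Now define, for all unit vectors $w$,
$$\Psi_i(w)=\max_{i\le k\le m}\{(w,a_k-a_0)-\lambda k\}.$$
This is nonincreasing in $i$, and $\Psi_0-\Psi_m\le2\ell+\lambda m$. By (10), its spherical average drops by at least $\pi_n\beta D/2$ at each piece of diameter at least $D$. The number of these pieces is therefore at most $m/4+4\ell/(\pi_n\beta D)$. ∎

## Appendix C. Proof of Lemma 3

Consider a stage with parameter $t\ge L$, and put $m=t^{11}$. By (4), it has at most $mt$ own coins. So (F1) fails with probability at most
$$\binom{mt}{m/4}(t^{-2})^{m/4}\le(11/t)^{m/4}.$$

For (F2), condition on all coins attached to indices before the stage. This fixes $Z$. Take $p\in Z$. Whether $M_k(p)\ge t^6s/30$ depends only on coins attached to indices before $k$. Hence the own coins at the first $m/4$ such indices are independent with success probability $t^{-2}$. If there are fewer such indices, complete the list with auxiliary independent coins.

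The expected number of successes is $t^9/4$. By Chernoff's bound, fewer than $t^9/8$ occur with probability at most $\exp(-t^9/32)$. So (F2) fails with probability at most $(3t^7)^n\exp(-t^9/32)$.

For large $L$, both failure probabilities are at most $2^{-L}$. A sweep of depth $j$ has at most $jT_j$ stages in total, and a union bound finishes the proof. ∎

## Appendix D. Proof of Proposition 2

We use induction on $j$. For $j=0$, property (d) is impossible. Let $j\ge1$, put $t=t_{j-1}$ and $m=t^{11}$, and suppose that (a)–(e) hold. Each lower bound on $t\ge L$ used below depends only on $n$ and $\gamma$.

Number the stages of depth $j$ by $i=0,\dots,L-1$. Let *tail $i$* consist of stages $i,\dots,L-1$. We claim that
$$\boxed{\text{tail }i\text{ has diameter less than }K_j2^{-i}s.}\tag{11}$$
For $i=0$, this is (e). For $i=L-1$, it contradicts (a), since $K_js\le1/2$. It therefore suffices to pass from $i$ to $i+1$.

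Assume (11) for some $i\le L-2$. From now on write $s$ for the size of stage $i$, and put
$$\ell=t^7s,\qquad D=K_{j-1}s\le\ell/t^6.$$
By (b) and (11), all indices $k,l$ of the tail satisfy
$$F(y_l)\le F(y_k)\ \Longrightarrow\ M_k(y_l)\ge-s.\tag{12}$$
Let $z$ be a $y$-iterate of least value in the tail. By (12), Lemma 1 applies to $z$ throughout the tail.

**Step 1: it suffices to approach $z$ once.** Suppose that $\|x_k-z\|\le\ell/10$ for some $k$ in stage $i$. By Lemma 1 and (4), the squared distance from $z$ to every later point is at most
$$\ell^2/100+4T_js^2\le(1/100+4/L)\ell^2<\ell^2/16.$$
This proves (11) for $i+1$. So assume, for a contradiction, that $\|x_k-z\|>\ell/10$ throughout stage $i$.

**Step 2: many pieces are good.** By (4), $D\ge\sqrt{LT_{j-1}}\,s$, so Lemma 2 applies to stage $i$. At most $m/4+C_nt^7\le m/2$ of its pieces have diameter at least $D$. By (F1), at most $m/4$ pieces are altered by the stage's own coins. Thus at least $m/4$ pieces are unaltered and have diameter less than $D$. Call them *good*.

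A good piece is a fair run with lengths $\mathsf S_{j-1}(s)$. It satisfies (a), (b), (c) and (e) at depth $j-1$.

**Step 3: each good piece contains a large margin.** Let $k_0$ be the first index of a good piece. Decompose $z-y_{k_0}$ along
$$S\ \oplus\ (V\cap S^\perp)\ \oplus\ V^\perp,$$
and call the middle component $w$. By (c), the first component has squared norm at most
$$LD\ell+\ell^2/t_j\le2\ell^2/t^5.$$
Both $z$ and $y_{k_0}$ lie on the polygon traced by the tail. Their difference is thus a combination of at most $T_j$ vectors $u_k$, with coefficients at most $\ell$ in absolute value. By (d) and (4), the third component has norm at most $T_j\ell/t_j\le\ell/t^3$. Since the piece has diameter less than $D$,
$$\|z-y_k-w\|\le\ell/t^2\quad\text{for all $k$ in the piece},\qquad\|w\|\ge\ell/11.\tag{13}$$

The subspace $V'=V\cap w^\perp$ contains $S$, and $\dim V'<\dim S+j-1$. If $j=1$, this is already a contradiction. If $j\ge2$, the induction hypothesis gives an index $k$ of the piece with $\operatorname{dist}(u_k,V')>1/t$. On the other hand,
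$$\operatorname{dist}(u_k,V')^2=\operatorname{dist}(u_k,V)^2+(u_k,w)^2/\|w\|^2,$$
and $\operatorname{dist}(u_k,V)\le t^{-16}$. Hence $|(u_k,w)|\ge\|w\|/(2t)$. By (13), $|M_k(z)|\ge\ell/(25t)$. A negative sign is excluded by (12), so
$$\boxed{M_k(z)\ge t^6s/25.}\tag{14}$$

**Step 4: enough of these margins are boosted.** The point $z$ is within $\ell$ of the first point of the stage, so some $p\in Z$ has $\|p-z\|\le s$. By (14), at least $m/4$ indices satisfy $M_k(p)\ge t^6s/30$. By (F2), at least $t^9/8$ indices with this property have $s_k=s$. At each of them, $M_k(z)\ge t^6s/40$.

Summing (6) over the stage gives
$$0\le\ell^2+4T_js^2-2\gamma s\cdot\frac{t^9}8\cdot\frac{t^6s}{40}\le\Bigl(2-\frac{\gamma t}{160}\Bigr)\ell^2.$$
This is false for large $L$. Hence (11) holds for $i+1$, and the proof is complete. ∎

## Appendix E. Proof of Lemma 4

Constants $C$ below depend only on the problem, the valley and $Q$. Put $s=r/K_j$. For large $L$, the ball $B=B(z,r)$ lies in a fixed compact subset of $U\cap W$. On $B$ we have $\varrho\ge\varrho(z)/2$ and $2r\le\varrho/\kappa$.

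**Margins.** Take $p\in B$ and $H=\nabla^2h(p)$, and use the norm defined by $H/\Lambda$. Suppose that $x_k,y_k,z'\in B$ and $F(z')\le F(y_k)$. By (3) and the Lipschitz continuity of the Hessian, $|v_k+Hd_k|\le Cr|d_k|$. By (V2),
$$\langle v_k,z'-y_k\rangle\le4\kappa t_j^{-3}|v_k||z'-y_k|.$$
Together these give
$$M_k(z')\ge-Ct_j^{-3}\|z'-y_k\|\ge-\|z'-y_k\|/t_j.\tag{15}$$

**Confinement.** Suppose that the first alternative of the lemma fails, so that $F(y_k)\ge F(z)$ throughout. Use the norm with $p=z$, and number the iterations from $0$. We show by induction that
$$\|x_k-z\|^2\le\beta_0^2r^2+4ks^2.$$
Since $k\le2T_j$, the right side is at most $4\beta_0^2r^2$ by (4). If the bound holds at $k$, then $|x_k-z|\le2\beta_0r/\gamma$. By (1), $|d_k|\le|x_k-z|/\gamma$. So both $x_k$ and $y_k$ lie within $4\beta_0r/\gamma^2=4r/9$ of $z$. Now (15) gives $M_k(z)\ge-r/t_j\ge-s$, and Lemma 1 gives the bound at $k+1$. The whole trajectory therefore stays in $B(z,4r/9)$.

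**Application of Proposition 2.** Now take $p$ to be the first point of the sweep. The run is fair for this norm. It satisfies (b) by (15), and (e) by confinement.

Let $S$ be the orthogonal complement of $\ker D\Theta(z)$, so that $\dim S=n-q$. Property (d) holds with $V=\mathbb R^n$, because $j=q+1$. For $F(y_l)\le F(y_k)$, surjectivity of $D\Theta$, Taylor's formula and (V3) give
$$\begin{aligned}\|P_S(y_l-y_k)\|^2&\le C|\Theta(y_l)-\Theta(y_k)|^2+Cr^2|y_l-y_k|^2\\&\le C\|d_k\|\,\|y_l-y_k\|+Cr^2\|y_l-y_k\|^2.\end{aligned}$$
This implies (c) for large $L$.

Hence (a) fails: some $y_k\in B$ has $|d_k|<2^{-L}/\gamma$. By (V1) and (3), $F(y_k)-F^*\le C_*2^{-L}$. ∎

## Appendix F. Proofs of Theorems 1 and 2

**Fairness.** In either algorithm, epoch $e$ solves at most $\tau_e^2$ subproblems. For large $e$, Lemma 3 shows that some sweep in its parts $j\le n+1$ is unfair with probability at most
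$$2(n+1)\,\tau_e^2\,2^{-\tau_{e-n-2}}.$$
This is summable, since $\tau_e$ is a fixed power of $\tau_{e-n-2}$. By the Borel–Cantelli lemma, almost surely all these sweeps are fair from some epoch on. Fix such a realization, and assume the valley hypothesis. All late outputs, together with balls of a fixed radius about them, lie in a compact set $Q\subset U$.

**A better point nearby.** Let $b\in\operatorname{dom}g$ have $\Delta=F(b)-F^*>0$. Let $0<\rho\le\varrho(b)$ with $B(b,\rho)\subset U$. Then some $z\in B(b,\rho)$ satisfies
$$F(z)-F^*\le\Bigl(1-\frac{\rho}{4\kappa\varrho(b)}\Bigr)\Delta.\tag{16}$$
To see this, let $z$ minimize $F+\lambda|\cdot-b|$ on $B(b,\rho)$, with $\lambda=\Delta/(4\kappa\varrho(b))$. If $z$ is on the boundary, then $F(z)\le F(b)-\lambda\rho$. Otherwise some $v\in\partial F(z)$ has $|v|\le\lambda$. Since $\varrho(z)\le2\varrho(b)$, condition (V1) gives $F(z)-F^*\le\Delta/2$. Both cases imply (16).

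Consider part $j=q+1$ of a late epoch $e$, so that $L=\tau_{e-q-2}$. We claim that some output $y$ of this part satisfies
$$\boxed{F(y)-F^*\le C_*2^{-L}.}\tag{17}$$
Suppose not. Then the second alternative of Lemma 4 never occurs in this part.

**Algorithm 1.** Let $b$ be a best $y$-iterate of a sweep other than the last. Choose $z$ by (16) with $\rho=\beta_0r_e/2$. The $x$-iterate following $b$ is within $\rho+r_e/K_j\le\beta_0r_e$ of $z$. Apply Lemma 4 from this iterate to the end of the next sweep. It gives an index with $F(y_k)<F(z)\le F(b)$, which must belong to the next sweep. Thus the least value of $F-F^*$ in a sweep is at most $1-\beta_0r_e/(8\kappa)$ times that of the preceding sweep.

**Algorithm 2.** The squared lengths of each trial run sum to at most one. By (1) and (7), the steps $d_k$ of all trial runs are uniformly bounded. By (3), the incumbents after the first round therefore have uniformly bounded subgradients. So (V1) and the failure of (17) give $\varrho(b)\ge2^{-2L}$ for large $L$.

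Choose $i\in\{0,\dots,2L\}$ with $\varrho(b)/2\le2^{-i}\le\varrho(b)$, and put $r=2^{-i}r_e$. Choose $z$ by (16) with $\rho=\beta_0r$. Then $\varrho(z)\ge\varrho(b)/2$, so $r\le\varrho(z)t_j^{-3}$. Lemma 4, applied to trial $i$, shows that the next incumbent has value less than $F(z)$. Thus each round multiplies $F(b)-F^*$ by at most $1-\beta_0r_e/(8\kappa)$.

**Conclusion.** In either case, the initial gap is bounded independently of $e$. After $N_e-1$ contractions, it is at most $C\exp(-c\,\tau_{e-1})$, with $c,C>0$ independent of $e$. Since $\tau_{e-1}\ge L^{16}$, this is less than $C_*2^{-L}$ for large $e$. This contradiction proves (17).

Given a large $k$, let $e$ be the last epoch completed within $k$ subproblems. Then $k\le\tau_{e+1}^3$, so
$$L=\tau_{e+1}^{16^{-(q+3)}}\ge k^{16c_q/3}.$$
Hence $C_*2^{-L}\le\exp(-k^{c_q})$ for large $k$. In Algorithm 1, the index supplied by (17) comes after epoch $e-1$, so it is at least $\tau_{e-1}\ge L\ge k^{c_q}$. This proves Theorem 1. Theorem 2 follows because the values of the incumbents decrease to $F^*$. ∎

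## Appendix G. Proofs of Proposition 3 and Corollaries 1 and 2

**Proposition 3(i).** Let $x^*$ minimize $F$. The subgradient inequality gives $F(y)-F(x^*)\le|v||y-x^*|$. It also gives $\langle v,z-y\rangle\le0$ when $F(z)\le F(y)$. These imply (V1) and (V2), and (V3) is empty.

For (ii) and (iii) we may work in any $C^2$ chart $\Phi$ at $x^*$. Indeed, distances change by bounded factors, subgradients transform as $\tilde v=D\Phi(y)^{-\top}v$, and
$$\langle v,z-y\rangle=\langle\tilde v,\Phi(z)-\Phi(y)\rangle+O(|v||z-y|^2).$$

**(ii).** If $F(z)\le F(y)$, quasiconvexity gives $F\le F(y)$ on the segment from $y$ to $z$. Hence $\langle v,z-y\rangle\le0$ in the chart, which yields (V2).

By [5, Theorem 3.1], a subanalytic function that is continuous on its closed domain satisfies $|F(y)-F(x^*)|^\theta\le C|v|$ near a critical point $x^*$, for some $\theta\in(0,1)$ and all $v\in\partial F(y)$. This applies to $f+\chi_\Omega$ and yields (V1).

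**(iii).** By linear independence, there are affine coordinates $(\psi,\omega,\zeta)$ centered at $x^*$ in which $\Omega$ is locally $\{\omega\ge0,\ \zeta=0\}$. Write
$$f(\psi,\omega,0)=f(\psi,0,0)+\sum_i\omega_i\,p_i(\psi,\omega).$$
The numbers $p_i(0)$ are the Lagrange multipliers, so they are positive. Replace $\omega_i$ by $\omega_ip_i$, and replace $\psi$ by the coordinates $(a,\xi)$ of Section 5.1. In the resulting chart,
$$F=F(x^*)+|a|^2+\varphi(\xi)+\sum_i\omega_i+\chi_{\{\omega\ge0,\ \zeta=0\}}.$$
Take $\Theta=(a,\omega,\zeta)$. Take $\varrho\equiv1$ if $\varphi$ is convex, and $\varrho(y)=|y|$ in the second case. For $q=1$, the function $\varphi$ is zero or begins with a positive multiple of an even power, so it is convex near $0$.

In both cases $\langle\nabla\varphi(\xi),\xi\rangle\ge\varphi(\xi)$ near $0$, by convexity or by Euler's identity for the leading form. The remaining terms of $F$ are convex. Hence $F(y)-F(x^*)\le\langle v,y\rangle$, which gives (V1).

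In the second case, let $p\ge4$ be the degree of the leading form. Then $F(y)-F(x^*)\ge c|y|^p$, and so $|v|\ge c|y|^{p-1}$. On $B(y,|y|)$, the Hessian of $\varphi$ therefore has norm at most $C|y|^{p-2}\le C'|v|/\varrho(y)$.

Let $F(z)\le F(y)$ and $0<|z-y|\le\varrho(y)$, and write $\Delta$ for differences of coordinates between $z$ and $y$. In both cases we obtain
$$\langle v,z-y\rangle+|\Delta a|^2+\sum_i(1-v_{\omega_i})\Delta\omega_i\le C|v||z-y|^2/\varrho(y).\tag{18}$$
Here $v_{\omega_i}=1$ if $\omega_i(y)>0$, and $v_{\omega_i}\le1$ if $\omega_i(y)=0$. Each term of the sum is thus nonnegative, and (V2) follows.

If $|v|\ge1/2$, then (V3) is immediate. If $|v|<1/2$, then $\omega(y)=0$, and the sum in (18) is at least $|\Delta\omega|/2\ge|\Delta\omega|^2$ on a small neighborhood. Since $\Delta\zeta=0$, inequality (18) gives (V3). ∎

**Corollary 1.** Critical points of a convex function are minimizers, so $F^*=\min F$. Apply Proposition 3(i) and Theorem 1. ∎

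**Corollary 2.** The convex conjugate $f^*$ is $\eta^{-1}$-strongly convex. Let $F$ be the conjugate of the closed proper convex function $f^*-\frac1{2\eta}|\cdot|^2$. Then $f$ is its Moreau envelope:
$$f(x)=\min_y\{F(y)+\tfrac\eta2|y-x|^2\}.$$
The minimizer is $y=x-\nabla f(x)/\eta$. Moreover, $F\ge f$ and $\min F=\min f$, so $F$ has bounded sublevel sets. With $h=\frac\eta2|\cdot|^2$ and $g=F+h$, Assumption A holds and (2) is the stated iteration. Apply Corollary 1 and use $f(y_i)\le F(y_i)$. ∎
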